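# A LOCATION BASED HEURISTIC WITH ADDITIVE ERROR $O(n^{2/3})$ FOR CAPACITATED VEHICLE ROUTING IN A BOUNDED PLANAR REGION

Claude

*Autonomous unpublished manuscript*

We study the capacitated vehicle routing problem with unsplit demands in the Euclidean plane, with $n$ customers within distance $R$ of the depot. We give a deterministic polynomial time heuristic whose cost exceeds the optimum by $O(Rn^{2/3})$ on every instance. Unless P = NP, no polynomial time algorithm achieves a smaller exponent. When locations and demands are independent i.i.d. sequences, the expected cost is within $O(Rn^{2/3})$ of its asymptotic value for all distributions, and this order is sharp. In that model we prove the same rate for the star connection heuristic of Bramel and Simchi-Levi, provided that its location problem is solved exactly and the logarithm of the demand has finite mean.

---

Distribution systems often have too many customers for their routes to be optimized exactly, so it is important to know how much a heuristic can lose on a large instance. In the capacitated vehicle routing problem (**CVRP**), identical vehicles based at one depot deliver goods to $n$ customers. Each customer must receive its whole demand from one vehicle, no vehicle may be overloaded, and the total Euclidean length of the routes is to be minimized.

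Bramel and Simchi-Levi (1995) proposed to approximate this problem by a capacitated concentrator location problem (**CCLP**). Their main theorem says that one version of the method, the star connection heuristic (**SC**), is asymptotically optimal on random instances. The theorem gives no rate of convergence, and it requires the exact solution of an NP-hard location problem. It also requires demands to be independent of locations, an assumption that we show cannot be dropped.

Rates are known for the optimal cost in the same random model. For uniform locations and uniform demands, Bramel et al. (1992) show that the expected optimum exceeds its asymptotic value by $\Theta(n^{2/3})$. For general distributions, the best bound we know is $O((n\log n)^{2/3})$, due to Rhee (1993); see the account in Bramel and Simchi-Levi (1997b). Bramel and Simchi-Levi (1997a) prove that the relative gap of the set covering relaxation vanishes on random instances.

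For arbitrary instances in the plane, Grandoni, Mathieu and Zhou (2023) obtain the ratio $2+\epsilon$ in polynomial time for each fixed $\epsilon>0$. They obtain the ratio $1+\epsilon$ when every demand is at least $\epsilon$ times the capacity.

We introduce a location based heuristic, called the *pattern connection heuristic* (**PC**), whose seed sets come from a linear program. It is deterministic and runs in polynomial time. On every instance with customers within distance $R$ of the depot, its cost satisfies
$$Z^{\rm PC}\le Z^*+CRn^{2/3},$$
where $Z^*$ is the optimal cost and $C$ is an absolute constant. Thus its relative error is $O(n^{-1/3})$ whenever $Z^*$ is of order $Rn$, with no probabilistic assumption.

Section 1 reviews the theorem of Bramel and Simchi-Levi and shows why single seed customers do not suffice.

Section 2 describes the heuristic.

Section 3 proves the error bound and shows that its exponent is best possible unless P = NP.

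Section 4 returns to the random model. It removes the logarithm from Rhee's bound and gives a rate for **SC** itself.

Section 5 contains concluding remarks.

## 1. PRELIMINARIES

Place the depot at the origin. Customer $i\in N=\{1,\ldots,n\}$, where $n\ge2$, has location $x_i\in\Re^2$ and demand $w_i\in[0,Q]$, where $Q$ is the vehicle capacity. Write $d_i=|x_i|$, $d_{ij}=|x_i-x_j|$ and $w(S)=\sum_{i\in S}w_i$. The letter $C$ denotes an absolute constant that may change from line to line. Running times refer to rational data, while cost bounds hold for all data.

In the **CCLP** used by **SC**, opening a concentrator of capacity $Q$ at a *seed* customer $j$ costs $2d_j$, and connecting customer $i$ to it costs $2d_{ij}$. A concentrator together with its customers is a *star*. The heuristic finds an optimal solution, of value $Z_L$, and sends one vehicle to each star. Hence $Z^*\le Z^{\rm SC}\le Z_L$.

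In the *independent model*, the locations are i.i.d. with a distribution $\mu$ supported within distance $R$ of the depot. The ratios $w_i/Q$ are i.i.d. with a distribution $\Phi$ on $[0,1]$, and the two sequences are independent. Let $E(d)$ be the mean distance to the depot, and let $b_n^*$ be the least number of bins of capacity $Q$ that hold the demands. By subadditivity,
$$\gamma=\lim_n E(b_n^*)/n=\inf_n E(b_n^*)/n.$$

**Theorem 1** (Bramel et al. 1992; Bramel and Simchi-Levi 1995). *In the independent model, both $Z^*/n$ and $Z^{\rm SC}/n$ converge almost surely to $2\gamma E(d)$.*

The **SC** heuristic can fail when demand varies with location. Let $Q=1$ and let $n$ be a multiple of 20. On one ray from the depot, put $n/2$ *near* customers of demand $0.1$ at distance 1, and $n/2$ *far* customers of demand $0.4$ at distance 2. Routes with two customers of each kind give $Z^*\le n$.

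Now charge $0.2$ to each near customer and $2$ to each far customer. A star with $k$ near and $k'$ far customers costs $4+2k$ if its seed is far, and $2+2k'$ if its seed is near. In both cases the cost is at least the charge, and strictly more if $k,k'>0$. Serving the two kinds separately attains the total charge $1.1n$. Therefore **SC** never mixes them, and $Z^{\rm SC}\ge1.1Z^*$.

The difficulty is that a star overstates the cost of customers who lie along the way. We will use entire walks as seeds.

### Cells and Demand Classes

Except in subsection 3.4, we scale the data in all constructions and proofs so that $Q=1$ and $1/4\le R<1/2$. For a given instance we may take $R=\max_i d_i$. All customers then lie in $U=[-1/2,1/2)^2$. The *cells of level $h$* are the $4^h$ half-open squares of side $2^{-h}$ that partition $U$. Put $\nu=\lceil\log_8n\rceil$, so that
$$n\le8^\nu,\qquad 4^\nu\le4n^{2/3},\qquad 2^\nu\le n.$$

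A customer is *tiny* if $w_i\le2^{-\nu}$. The tiny customers have total demand at most $4^\nu$. The other customers form a set $N'$, which we divide into *classes*
$$N_l=\{i:2^{-l-1}<w_i\le2^{-l}\},\qquad 0\le l<\nu.$$

**Lemma 1.** *Any $S\subseteq N$ can be partitioned in polynomial time into feasible stars, each seeded at one of its members, of total cost at most $2w(S)+4\cdot4^\nu$.*

**Proof.** Pack the customers of $S$ in each cell of level $\nu$ by Next-Fit. This uses at most $2w(S)+4^\nu$ bins in all. Make each bin a star. Each setup cost is at most 1, and the connection costs total at most $2\sqrt2\,n2^{-\nu}\le3\cdot4^\nu$. ∎

## 2. THE FRAMEWORK OF THE PATTERN CONNECTION HEURISTIC

A *pattern* is a closed walk from the depot through customers of $N'$, with repetitions allowed, whose total demand, counted with multiplicity, is at most 1. Patterns are a version of the $q$-routes of Christofides, Mingozzi and Toth (1981). A pattern makes fewer than $n$ visits, and fewer than $2^{l+1}$ visits to class $l$. Let pattern $j$ have length $v_j$ and make $a_{ij}$ visits to customer $i$.

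**Problem LP**
$$Z^{\rm LP}=\min\Big\{\sum_jv_jy_j\ \Big|\ \sum_ja_{ij}y_j\ge1\ \text{ for all } i\in N',\quad y\ge0\Big\}.$$

Deleting the tiny customers from a feasible route leaves a pattern that is no longer. Hence $Z^{\rm LP}$ is at most the value of the usual set covering relaxation, and in particular $Z^{\rm LP}\le Z^*$.

### 2.1. The Heuristic

We sample patterns from a fractional solution, as Friggstad et al. (2022) do with routes. As in bin packing (Karmarkar and Karp 1982), a visit then serves as reserved space that another customer may use.

**Phase I (seed selection).** Find patterns $1,\ldots,m$, a prime $P$ with $m<P\le4n^2$, and weights $y_j\in\{0,1/P,\ldots,1\}$ such that
$$\sum_jv_jy_j\le Z^{\rm LP}+4,\qquad \kappa_i\equiv\sum_ja_{ij}y_j\le1\ \ (i\in N'),\qquad\sum_{i\in N'}(1-\kappa_i)\le1.\tag{1}$$
For each pair $(\alpha,\beta)\in\{0,\ldots,P-1\}^2$, *open* pattern $j$ if $(\alpha+\beta j)\bmod P<Py_j$. Carry out phases II and III for each pair, and keep the solution with the least computed cost.

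Let $z_j$ indicate that pattern $j$ is open. When $(\alpha,\beta)$ is uniformly distributed, this standard construction makes the $z_j$ pairwise independent, with $E(z_j)=y_j$.

**Phase II (connection).** Treat each class $l$ separately, with parameters
$$q_l=\lfloor l/9\rfloor,\qquad H_l=\nu-2q_l.$$
If a pattern makes at least $2^{6q_l}$ visits to class $l$ inside one cell of level $H_l$, these visits form a *bunch*.

Each visit of an open pattern to a customer $k\in N_l$ creates a *port* $s$ of size $w_s=w_k$. The *site* $A_s$ of the port is the closure of its cell of level $H_l$ if the visit belongs to a bunch, and is $\{x_k\}$ otherwise.

A customer $i\in N_l$ may be connected to a port $s$ with $w_i\le w_s$, at cost $2\,{\rm dist}(x_i,A_s)$. It may instead be left unconnected, at cost $2w_i$. Each port accepts at most one customer. Solve this assignment problem, which we call the *connection problem*, and denote its value by $\Gamma_l$.

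**Phase III (routing).** One vehicle follows each open pattern. From each visit outside a bunch, it makes a round trip to the customer connected to that port, if there is one.

For each bunch, mark the point of the closed cell nearest to each customer connected to its ports. Starting from one visit of the bunch, the vehicle tours the marked points and makes a round trip from each to its customer. If the bunch has $g$ visits, the strip method (Few 1955) gives a tour of the marked points and the starting point of length at most $C2^{-H_l}\sqrt g$.

Finally, shortcut each walk to the customers it serves. Serve the tiny and unconnected customers by Lemma 1.

The routes are feasible because no customer is larger than its port. Since $\sqrt g\le2^{-3q_l}g$ for a bunch of class $l$, their total length is at most
$$\sum_jv_jz_j+C\sum_l2^{-\nu-q_l}\sum_{i\in N_l}\sum_ja_{ij}z_j+\sum_l\Gamma_l+C4^\nu.\tag{2}$$
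It suffices to compute distances to within $1/n$ in phase II and in the final comparison. This adds $O(1)$, which is absorbed in the last term.

### 2.2. A Solution Method for Problem LP

It remains to implement phase I. We adapt the approximate separation method of Karmarkar and Karp.

**Lemma 2.** *Patterns and weights satisfying* (1) *can be found in deterministic polynomial time.*

**Proof.** Any feasible $y$ can be *trimmed* so that all covering constraints hold with equality, at no extra cost. If $i$ is overcovered, choose a pattern $j$ with $y_j>0$ that visits $i$. Transfer the smaller of $y_j$ and the excess to the pattern obtained by deleting one visit to $i$, discarding empty patterns. A step either removes the excess of a customer or replaces a pattern in the support by one with fewer visits. Thus the support grows by at most $n$, and the number of steps is polynomial in $n$ and the size of the support.

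Round each distance up to a multiple of $1/n$. Let $\hat v_j$ be the resulting pattern lengths and $\hat Z$ the resulting optimal value. The edges of a trimmed solution have total weight at most $2n$, so $\hat Z\le Z^{\rm LP}+2$.

For $t=0,1,2,\ldots$, apply the ellipsoid method to the system
$$\pi\ge0,\qquad\sum_i\pi_i\ge t,\qquad\sum_ia_{ij}\pi_i\le\hat v_j\ \text{ for all patterns }j.$$
At a query point $\pi$, check directly the first two conditions and the patterns with a single visit. The latter imply $\pi_i\le2$. If these conditions hold, round each $\pi_i$ down to a multiple $\hat\pi_i$ of $1/n$.

Dynamic programming now decides whether $\hat\pi$ violates a pattern constraint. A state consists of the number of visits, the last customer, and the collected price minus the rounded length. There are polynomially many states, and for each we store the least total demand. A constraint violated by $\hat\pi$ is also violated by $\pi$, and we return it. If there is none, then $\hat\pi$ is dual feasible, so $t-1\le\hat Z$, and we abandon this value of $t$.

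The first value of $t$ that is not abandoned is at most $\hat Z+2=O(n)$. For this value every query is cut off. The ellipsoid method therefore ends in polynomial time with a polynomial list of constraints that is infeasible (Grötschel, Lovász and Schrijver 1988). By duality, the primal problem restricted to the listed patterns and those with a single visit has value less than $t\le Z^{\rm LP}+4$.

Take a basic optimal solution of this restricted problem and trim it. It has $m\le2n$ patterns, with weights at most 1. Choose a prime $P\in[2n^2,4n^2]$ and round the weights down to multiples of $1/P$. The total coverage lost is at most $mn/P\le1$. ∎

## 3. WORST-CASE ANALYSIS

To estimate (2), we must bound the connection costs $\Gamma_l$. We follow an approach familiar from stochastic matching: duality turns the cost into a supremum over functions, and the supremum is bounded one scale at a time (see Dudley 1969 and Talagrand 2014).

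The obstacle here is that the ports of one pattern open together, so they are strongly correlated when demands are small. Bunches deal with this. Many nearby ports can share one short detour, and the remaining ports are only weakly correlated within a small cell. Rothvoss (2013) treats high multiplicities in bin packing in a related way, by gluing items together.

### 3.1. The Dual of the Connection Problem

Let $\mathcal F_l$ be the set of functions $f:\Re^2\times[0,1]\to[0,2^{1-l}]$ that are nondecreasing in $w$ and satisfy $|f(x,w)-f(x',w)|\le2|x-x'|$. Given prices $\pi_i$ on a set of customers, define
$$f_\pi(x,w)=\max\Big\{0,\ \max_{i:\,w_i\le w}\big(\pi_i-2|x-x_i|\big)\Big\}.\tag{3}$$
Then $f_\pi(x_i,w_i)\ge\pi_i$. Moreover, $f_\pi\in\mathcal F_l$ if all prices are at most $2^{1-l}$.

**Lemma 3.** *For any finite collection of ports with nonempty compact sites, the value of the connection problem for $N_l$ is at most*
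$$\sup_{f\in\mathcal F_l}\Big\{\sum_{i\in N_l}f(x_i,w_i)-\sum_s\max_{x\in A_s}f(x,w_s)\Big\}.$$

**Proof.** The assignment problem has an integral linear relaxation. Its value is therefore the maximum of $\sum_i\pi_i-\sum_s\sigma_s$ subject to $\sigma\ge0$, $\pi_i\le2w_i$, and
$$\pi_i-\sigma_s\le2\,{\rm dist}(x_i,A_s)\quad\text{whenever }w_i\le w_s.$$
For an optimal pair $(\pi,\sigma)$ we have $f_\pi\in\mathcal F_l$, $f_\pi(x_i,w_i)\ge\pi_i$, and $f_\pi(x,w_s)\le\sigma_s$ for all $x\in A_s$. ∎

### 3.2. A Bound on Fluctuations

The next two lemmas use only first and second moments, which is why pairwise independence suffices. The first rests on the dyadic decomposition used in the Rademacher–Menshov inequality. Write $\xi(I)=\sum_{i\in I}\xi_i$ and $\Lambda(t)=1+\max\{0,\log_2t\}$.

**Lemma 4.** *Let $\{1,\ldots,p\}$ be cut into consecutive segments, and let $J\ge1$. Suppose that the random variables $\xi_1,\ldots,\xi_p$ satisfy $E\,\xi(I)^2\le J|I|$ for every interval $I$ inside a segment. Let $D_r$ be the maximum of $\sum_I|\xi(I)|$ over families of at most $r$ disjoint intervals, each inside a segment. Then*
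$$E(D_r)\le C\sqrt{Jpr}\,\Lambda(p/r).$$
*If all $|\xi_i|\le1$, then $\Lambda(p/r)$ may be replaced by $\Lambda(p/(Jr))$.*

**Proof.** For $b\ge0$, cut each segment, starting from its left end, into blocks of length $2^b$, and ignore any incomplete block. Let $S_b$ be the square root of the sum of $\xi(I)^2$ over these blocks. Then $E(S_b)\le\sqrt{Jp}$.

Let $\bar b$ be the least nonnegative integer with $2^{\bar b}\ge p/r$. Each interval is a disjoint union of blocks of length $2^{\bar b}$ and at most two blocks of each smaller length. There are at most $r$ blocks of length $2^{\bar b}$ in all. A family of $r$ disjoint intervals thus uses at most $2r$ blocks of each length, all distinct. By the Cauchy–Schwarz inequality,
$$D_r\le\sqrt{2r}\sum_{b=0}^{\bar b}S_b.$$
The first claim follows because $\bar b+1\le2\Lambda(p/r)$.

If all $|\xi_i|\le1$, then $S_b\le\sqrt{2^bp}$, so the terms with $2^b\le J$ sum to at most $C\sqrt{Jp}$. At most $2\Lambda(p/(Jr))$ terms remain. ∎

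For $x\in U$, let $f^H(x,w)$ be the maximum of $f(\cdot,w)$ over the closure of the cell of level $H$ containing $x$. Put $f^\infty=f$.

**Lemma 5.** *Fix $p$ points $(x_i,w_i)\in U\times[0,1]$, integers $l,K\ge0$, and $H\in\{0,1,\ldots,\infty\}$. Suppose that $E\sum_i|\xi_i|\le2p$. Suppose also that, for each $h$, there is $J_h\ge1$ such that $E\,\xi(I)^2\le J_h|I|$ whenever the points $x_i$, $i\in I$, lie in one cell of level $\min(h,H)$. Put $r_h=4^{\min(h,H)}2^{h-l}$. Then*
$$E\sup_{f\in\mathcal F_l}\sum_i\xi_if^H(x_i,w_i)\le Cp2^{-K}+C\sum_{h=l}^K2^{-h}\sqrt{J_hpr_h}\;\Lambda(p/r_h).\tag{4}$$
*If all $|\xi_i|\le1$, then $\Lambda(p/r_h)$ may be replaced by $\Lambda(p/(J_hr_h))$.*

**Proof.** For $h\ge l$, let $f_h$ be $f^{\min(h,H)}$ rounded up to a multiple of $2^{-h}$. For $h<l$, let $f_h=0$. In both cases $|f_h-f^H|\le4\cdot2^{-h}$, and hence $|f_h-f_{h-1}|\le12\cdot2^{-h}$. Write
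$$f^H=(f^H-f_K)+\sum_{h=l}^K(f_h-f_{h-1}),$$
where the sum is empty if $K<l$. The first term contributes at most $8p2^{-K}$ to the expected supremum.

Fix $h\ge l$. Group the points into segments according to their cells of level $\min(h,H)$, and sort each segment by $w_i$. This ordering does not depend on $f$.

On such a cell, $f_h$ and $f_{h-1}$ depend only on $w$. Each is nondecreasing and takes at most $2^{h-l+1}+1$ values. Therefore each segment splits into at most $5\cdot2^{h-l}$ intervals on which $f_h-f_{h-1}$ is constant. Consequently, for every $f$,
$$\sum_i\xi_i(f_h-f_{h-1})(x_i,w_i)\le12\cdot2^{-h}D_{5r_h}.$$
Apply Lemma 4 and sum over $h$. ∎

### 3.3. An Error Bound for Every Instance

We now show that the expected connection costs decrease geometrically with the class. This prevents the number of classes from entering the final bound.

**Theorem 2.** *The* **PC** *heuristic is deterministic and runs in polynomial time. For every instance of the* **CVRP** *in the Euclidean plane with $n$ customers within distance $R$ of the depot,*
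$$Z^{\rm LP}\le Z^*\le Z^{\rm PC}\le Z^{\rm LP}+CRn^{2/3}.$$

**Proof.** The running time follows from Lemma 2 and the fact that there are $P^2\le16n^4$ pairs $(\alpha,\beta)$. It suffices to bound the expectation of (2) for a uniformly chosen pair.

By (1), the first term has mean at most $Z^{\rm LP}+4$. The second has mean at most $C\sum_l2^{-\nu-q_l}n\le C4^\nu$. We will prove that
$$E(\Gamma_l)\le C(1+l)2^{-q_l}4^\nu.\tag{5}$$
Since $\sum_l(1+l)2^{-\lfloor l/9\rfloor}$ converges, this implies the theorem.

Fix $l$, and write $q=q_l$ and $H=H_l$. For $i\in N_l$, split $a_{ij}=a'_{ij}+a''_{ij}$, where $a'_{ij}$ counts the visits that belong to bunches. This split does not depend on $z$. Define
$$\xi'_i=\sum_j(y_j-z_j)a'_{ij},\qquad\xi''_i=\sum_j(y_j-z_j)a''_{ij}.$$
With all functions evaluated at $(x_i,w_i)$, the expression in Lemma 3 is
$$\sum_{i\in N_l}\Big(f-\sum_jz_j\big(a'_{ij}f^H+a''_{ij}f\big)\Big)\le\sum_{i\in N_l}\Big((1-\kappa_i)f+\xi'_if^H+\xi''_if\Big),$$
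where the inequality uses $f^H\ge f$. Hence, by (1),
$$\Gamma_l\le2^{1-l}+\sup_{f\in\mathcal F_l}\sum_i\xi'_if^H(x_i,w_i)+\sup_{f\in\mathcal F_l}\sum_i\xi''_if(x_i,w_i).\tag{6}$$

We check the hypotheses of Lemma 5. First, $E|\xi'_i|\le2\kappa_i\le2$. Next, by pairwise independence, every $I\subseteq N_l$ satisfies
$$E\,\xi'(I)^2=\sum_jy_j(1-y_j)\Big(\sum_{i\in I}a'_{ij}\Big)^2\le|I|\max_j\sum_{i\in I}a'_{ij}.$$
The same bounds hold for $\xi''$, with $a''$ in place of $a'$. Thus $J_h=2^{l+1}$ is always valid. For $\xi''$ and $h>H$ we may take $J_h=2^{6q}$, because within one cell of level $H$ a pattern has fewer than $2^{6q}$ unbunched visits to class $l$.

Apply Lemma 5 with $K=\nu+q$, using the parameter $H$ for $\xi'$ and the parameter $\infty$ for $\xi''$. The right side of (4) increases with $p$, so we may replace $p=|N_l|$ by $8^\nu$. Put $W=4^\nu2^{-q}$. The first term of (4) is then $CW$.

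Let $\tau_h=2^{-h}\sqrt{J_h8^\nu r_h}$. There are three cases.

- For $h\le H$, in both applications,
$$\tau_h=\sqrt2\cdot2^{(3\nu+h)/2}=\sqrt2\,W2^{-(H-h)/2}.$$
- For $h>H$ and $\xi'$,
$$\tau_h=\sqrt2\cdot2^{(3\nu+2H-h)/2}=\sqrt2\,W2^{-(h-H)/2}.$$
- For $H<h\le K$ and $\xi''$, since $l\ge9q$,
$$\tau_h=2^{(3\nu+h+6q-l)/2}\le2^{(3\nu+h-3q)/2}=W2^{-(K-h)/2}.$$

In every case $r_h\ge2^{3\min(h,H)-l}$, so
$$\Lambda(8^\nu/r_h)\le1+l+6q+3\max\{0,H-h\}.$$
Summing over $h$ shows that each supremum in (6) has mean at most $C(1+l)W$. Since also $2^{1-l}\le2W$, this proves (5). ∎

**Corollary 1.** *On every such instance, the set covering relaxation has additive gap at most $CRn^{2/3}$. The* **PC** *heuristic is asymptotically optimal along any sequence of instances with $Z^*/(Rn^{2/3})\to\infty$. If $\sum_iw_id_i\ge\delta nQR$ with $\delta>0$, its relative error is at most $C\delta^{-1}n^{-1/3}$.*

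**Proof.** The value of the relaxation lies between $Z^{\rm LP}$ and $Z^*$. A route is at least twice as long as the distance to its farthest customer, so $Z^*\ge2\sum_iw_id_i/Q$. Now apply Theorem 2. ∎

### 3.4. Computational Limits

We next show that the exponent in Theorem 2 cannot be reduced. We place many copies of a hard packing problem at each point of a grid. To keep copies at the same point from helping one another, we label them with a set that has no three-term arithmetic progression. Abboud et al. (2020) use such sets in a similar way to combine subset sum instances.

**Theorem 3.** *Fix $\epsilon>0$. Unless* P = NP, *no deterministic polynomial time algorithm finds a solution of cost at most $Z^*+Rn^{2/3-\epsilon}$ on every planar instance, where $R=\max_id_i$. This holds even if all demands lie strictly between $Q/4$ and $Q/2$.*

**Proof.** We may assume that $\epsilon<1/3$ and that $1/\epsilon$ is an integer. An instance of numerical three-dimensional matching consists of an integer $B$ and three lists $(e_{1i}),(e_{2i}),(e_{3i})$, each of $s$ positive integers smaller than $B$. The question is whether the entries can be partitioned into triples, with one entry from each list, that each sum to $B$. This problem is NP-complete even when $B$ is polynomially bounded in $s$ (Garey and Johnson 1979).

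For all sufficiently large $M$, the construction of Behrend (1946) gives, in time polynomial in $M$, a set $A\subseteq\{1,\ldots,M\}$ with $|A|\ge M^{1-\epsilon}$ in which $u_1+u_2=2u_3$ implies $u_1=u_2=u_3$. Choose such an $M$, polynomial in $sB$, with $M^{2\epsilon}\ge10^4sB$. Put
$$D=18BM,\qquad Q=34D+6BM+B<630BM.$$

At each of the points $(1+j/M,\,k/M)$, $0\le j,k<M$, and for each $u\in A$, create a *copy*. It consists of $3s$ customers with demands
$$10D+3Bu+e_{1i},\qquad11D+3Bu+e_{2i},\qquad13D+6B(M-u)+e_{3i}\qquad(1\le i\le s).$$
There are at least $M^{3-\epsilon}$ copies and $n\le3sM^3$ customers. All distances to the depot lie in $[1,3]$. All demands lie strictly between $Q/4$ and $Q/2$, so a route has at most three customers, and a full route has exactly three.

Call a route *perfect* if it is full and its customers share one location. In each demand, the part after the displayed multiple of $D$ is less than $D/3$. On a full route the leading coefficients must therefore sum to 34, which forces them to be 10, 11 and 13. The remaining parts give
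$$3B(u_1+u_2-2u_3)=B-(e_{1i}+e_{2j}+e_{3k}).$$
The right side is less than $3B$ in absolute value, so both sides vanish. Thus the perfect routes are exactly the valid triples within single copies.

Define the *excess* of a route serving $S$ to be its length minus $2\sum_{k\in S}w_kd_k/Q$. Perfect routes have excess zero. We claim that every other route has excess at least $2/Q$.

Let $i$ be the farthest customer on the route. If the route is not full, its load is at most $Q-1$, and its excess is at least $2d_i/Q\ge2/Q$. If it has a customer $j$ at another location, its length is at least $d_i+d_{ij}+d_j$. Since $w_j>Q/4$, we also have
$$2\sum_{k\in S}w_kd_k/Q\le2d_i-(d_i-d_j)/2.$$
The excess is then at least $d_{ij}-(d_i-d_j)/2\ge d_{ij}/2\ge1/(2M)\ge2/Q$. This proves the claim.

Suppose that the matching instance is solvable. Then an optimal routing has total excess zero, and an algorithm as in the statement returns total excess at most $3n^{2/3-\epsilon}\le9sM^{2-3\epsilon}$. The number of customers on its imperfect routes is at most
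$$3\cdot\frac Q2\cdot9sM^{2-3\epsilon}<10^4sBM^{3-3\epsilon}\le M^{3-\epsilon}.$$
Hence some copy is served entirely by perfect routes. If the matching instance is not solvable, no copy can be served in this way. Inspecting the output therefore decides the matching problem. ∎

## 4. PROBABILISTIC ANALYSIS

We now sharpen both statements of Theorem 1. We use two standard inequalities.

*Symmetrization* (van der Vaart and Wellner 1996, Section 2.3). If $X_k(f)$ are independent bounded processes and $\varepsilon_k$ are independent uniform signs, independent of the processes, then
$$E\sup_f\sum_k\big(X_k(f)-EX_k(f)\big)\le2E\sup_f\sum_k\varepsilon_kX_k(f).$$

*Bounded differences* (McDiarmid 1989). If a function of $n$ independent arguments changes by at most $c$ when one argument changes, then each one-sided deviation of at least $t$ from its mean has probability at most $\exp(-2t^2/(nc^2))$.

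### 4.1. The Rate of Convergence for General Distributions

**Theorem 4.** *In the independent model, for all $\mu$, $\Phi$ and $n\ge2$,*
$$2n\gamma E(d)\le E(Z^*)\le E(Z^{\rm PC})\le2n\gamma E(d)+CRn^{2/3}.$$
*With probability at least $1-2\exp(-n^{1/3})$, both $Z^*$ and $Z^{\rm PC}$ lie within $CRn^{2/3}$ of $2n\gamma E(d)$.*

**Proof.** For the lower bound, let $b(t)$ be the least number of bins that hold the demands of the customers with $d_i>t$. At least $b(t)$ routes go beyond distance $t$, so
$$Z^*\ge Y\equiv2\int_0^Rb(t)\,dt.$$
Given the locations, the mean of $b(t)$ is at least $\gamma|\{i:d_i>t\}|$. Thus $E(Y)\ge2n\gamma E(d)$. Changing one customer changes $Y$ by at most $2R\le1$.

For the upper bound, let $\pi$ be an optimal dual solution of Problem LP, and let $f=f_\pi$ as in (3). Since $\pi_i\le2d_i\le1$, we have $f\in\mathcal F_0$. We claim that, for every point $x$ and all $u_1,\ldots,u_p\ge0$ with sum at most 1,
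$$\sum_kf(x,u_k)\le2|x|.\tag{7}$$
For each positive term, choose a customer $i_k$ attaining the maximum in (3). Since $w_{i_k}\le u_k$ and repetitions are allowed, these customers form a pattern. Its length is at most $2|x|+2\sum_k|x-x_{i_k}|$, and its dual constraint gives (7).

Keep $f$ fixed, and apply (7) to each bin in an optimal packing of $p$ new samples from $\Phi$. Taking expectations gives $p\int f(x,w)\,d\Phi(w)\le2|x|E(b_p^*)$. Letting $p\to\infty$ and integrating over $x$, we obtain $\iint f\,d\Phi\,d\mu\le2\gamma E(d)$. Therefore
$$Z^{\rm LP}=\sum_{i\in N'}\pi_i\le\sum_{i\in N}f(x_i,w_i)\le2n\gamma E(d)+G,$$
where
$$G=\sup_{g\in\mathcal F_0}\Big\{\sum_{i\in N}g(x_i,w_i)-n\iint g\,d\Phi\,d\mu\Big\}.$$

Symmetrize and condition on the customers. Lemma 5, with $\xi_i=\varepsilon_i$, $l=0$, $H=\infty$, $J_h=1$ and $K=\nu$, gives
$$E(G)\le C4^\nu+C\sum_{h=0}^\nu2^{(3\nu+h)/2}\big(1+3(\nu-h)\big)\le C4^\nu.$$
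Together with Theorem 2, this proves the bounds on the means.

Changing one customer changes $G$ by at most 2. The bounded differences inequality, applied to $Y$ and $G$ with $t=2n^{2/3}$, gives the last statement. ∎

The order $n^{2/3}$ cannot be improved in general. For uniform locations in a square and uniform demands on $[0,Q]$, Bramel et al. (1992) show that $E(Z^*)-2n\gamma E(d)=\Theta(n^{2/3})$.

### 4.2. The Star Connection Heuristic

The same lemmas apply to the original heuristic. A star cannot share a detour among nearby customers, so the bound now depends mildly on how the demands are spread among the classes.

**Theorem 5.** *In the independent model, if the* **CCLP** *is solved to optimality, then for $n\ge2$,*
$$E(Z^{\rm SC})\le2n\gamma E(d)+CRn^{2/3}\min\Big\{(\log n)^{1/3},\ \big(1+E\log(Q/w_1)\big)^{2/3}\Big\}.$$
*In particular, $E(Z^{\rm SC}-Z^*)=O(Rn^{2/3})$ for every fixed $\Phi$ with $E\log(Q/w_1)<\infty$.*

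**Proof.** We construct a feasible solution of the **CCLP**. Condition on the demands, and fix an optimal packing of them into $b_n^*$ bins. Let $B(i)$ be the bin containing $w_i$. Give each bin $B$ a center $u_B$, drawn from $\mu$ independently of everything else. For each $i\in N_l$, create a port of size $w_i$ with site $\{u_{B(i)}\}$. Let $\Gamma_l$ be the value of the resulting connection problem.

The set $S$ of customers connected to the ports of a bin $B$ fits in one vehicle. If $S$ is nonempty, seed it at its member $j$ nearest to $u_B$. This star costs
$$2d_j+2\sum_{i\in S\setminus\{j\}}d_{ij}\le2|u_B|+4\sum_{i\in S}|x_i-u_B|.$$
Serve the remaining customers by Lemma 1. Every seed belongs to its own star, so the seeds are distinct, and
$$Z_L\le2\sum_B|u_B|+2\sum_l\Gamma_l+C4^\nu.\tag{8}$$
Theorem 4, applied with all customers at one point other than the depot, gives $E(b_n^*)\le n\gamma+Cn^{2/3}$. The first term of (8) thus has unconditional mean at most $2n\gamma E(d)+Cn^{2/3}$.

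Now fix a class with $n_l=|N_l|\ge1$. By Lemma 3,
$$\Gamma_l\le\sup_{f\in\mathcal F_l}\Big\{\sum_{i\in N_l}f(x_i,w_i)-\sum_{i\in N_l}f(u_{B(i)},w_i)\Big\}.$$
Given the demands, the two sums have the same mean. Each is a sum of independent terms when grouped by bins. Subtract the common mean and symmetrize each sum separately, with one sign per bin.

In both cases the coefficients are $\xi_i=\varepsilon_{B(i)}$. A bin holds fewer than $2^{l+1}$ members of $N_l$, so $E\,\xi(I)^2\le2^{l+1}|I|$ for all $I\subseteq N_l$. Condition on the locations and centers, and apply the last statement of Lemma 5 with $H=\infty$, $J_h=2^{l+1}$ and $K=\lceil\log_8n_l\rceil$. Since $J_hr_h=2\cdot8^h$,
$$E(\Gamma_l\mid w_1,\ldots,w_n)\le C4^K+C\sum_{h=0}^K2^{(3K+h)/2}\big(1+3(K-h)\big)\le Cn_l^{2/3}.$$

Let $\varphi_l$ be the probability that a demand belongs to class $l$. Jensen's inequality gives $\sum_lE(\Gamma_l)\le Cn^{2/3}\sum_{l<\nu}\varphi_l^{2/3}$. By Hölder's inequality, the last sum is at most $\nu^{1/3}$. It is also at most
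$$\Big(\sum_l(l+1)\varphi_l\Big)^{2/3}\Big(\sum_l(l+1)^{-2}\Big)^{1/3}\le C\big(1+E\log(1/w_1)\big)^{2/3}.$$
Substituting in (8) proves the displayed bound. The last statement follows from $E(Z^*)\ge2n\gamma E(d)$. ∎

## 5. CONCLUDING REMARKS

Unless P = NP, the best exponent for the additive error of a polynomial time algorithm for the planar **CVRP** in a bounded region is $2/3$, and a location based heuristic attains it. The guarantee does not imply a small relative error when $Z^*=O(Rn^{2/3})$, as may happen when the vehicles are very large. We have not optimized the constants or tested the heuristic computationally.

Two questions remain open. Theorem 3 does not exclude a polynomial time algorithm with error $o(Rn^{2/3})$. We also do not know whether the factor $(\log n)^{1/3}$ in Theorem 5 can be removed without the moment condition.
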